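# Noise and Feedback: Minimax Regret for Losses That Are Exp-Concave in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Yan, Yu and Zhou (2025) give universal algorithms for the stochastically extended adversarial model, with the same guarantees from one gradient per round as from $O(\log T)$ gradients. Their exp-concave bound needs every *sampled* loss to be exp-concave, whereas their other bounds need curvature only in the *expected* loss. We determine what is possible when only the expected losses are $\alpha$-exp-concave, and show that the number of gradients then matters. Let $\sigma^2$ be the total noise, $\Sigma^2$ the total gradient variation and $d$ the dimension. With one gradient per round, the minimax regret is, up to absolute constants,
$$\sigma+\min\{\Sigma,\sqrt d\,\sigma\}+\frac d\alpha\log\Big(1+\frac{\alpha\Sigma}{d}\Big).$$
A second gradient caps the middle term at $\widetilde O(d^{3/2}/\alpha)$. No polynomial number of gradients improves this cap by more than logarithmic factors, although observing the whole sample lowers it to $\widetilde O(d/\alpha)$. The one-gradient and multi-gradient rates can be added to the guarantees of Zhao et al. within their query budgets, without knowing $\alpha$, $\sigma$ or $\Sigma$.

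## 1. Introduction

The stochastically extended adversarial (SEA) model of Sachs et al. (2022) lies between stochastic and adversarial online convex optimization. In round $t$, the learner plays $x_t$ in a convex body $\mathcal X\subset\mathbb R^d$, nature chooses a distribution $\mathfrak D_t$, and a convex loss $f_t\sim\mathfrak D_t$ is drawn. Writing $F_t$ for the mean of $\mathfrak D_t$, the regret against a fixed $u\in\mathcal X$ is
$$\mathrm{Reg}_T(u)=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big).$$
The difficulty of an instance is measured by the total gradient noise $\sigma^2$ and by the total gradient variation $\Sigma^2$ of the $F_t$. For smooth convex $F_t$, the optimal regret is $\Theta(\sigma+\Sigma)$.

### 1.1 Curvature: Sampled or Expected Losses

Strong convexity of $F_t$ suffices for logarithmic regret (Sachs et al., 2022). For exp-concavity, Chen et al. (2024) prove the bound $O(\frac d\alpha\log(\sigma^2+\Sigma^2))$, but assume that each $f_t$ is exp-concave. Zhao et al. (2025, Theorem 6) obtain all these bounds with one algorithm, and point out the stronger assumption in their Remark 5.

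Weakening the assumption must cost at least $\sigma$, because a linear function with a tiny slope is almost exp-concave. The question is whether noise and curvature then simply add, giving $\sigma+\widetilde O(d/\alpha)$. The second-order bound of MetaGrad (van Erven and Koolen, 2016) leads only to $\widetilde O(\sqrt d\,\sigma+d/\alpha)$. Kamijima and Ito (2024) meet a similar gap in a different model, where some rounds have no curvature.

### 1.2 Feedback: One Gradient or Many

UniGrad uses $O(\log T)$ gradients per round, and UniGrad++ matches it with one (Zhao et al., 2025). Later work simplifies one-gradient universal methods and weakens their assumptions (Yu and Zhao, 2026; Yang et al., 2027), still for individually exp-concave losses.

For such losses, one gradient certifies a quadratic lower bound on the whole function. A noisy gradient does not: only its mean comes with curvature, and the learner cannot see which part is the mean.

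### 1.3 Our Contributions and Techniques

We determine the minimax regret for one gradient, for any polynomial number of gradients, and for full information.

**Table 1.** Minimax regret for $\alpha$-exp-concave expected losses, up to logarithmic factors. Theorems 1 and 2 give the first row up to constants.

| Feedback per round | Minimax regret | Lower bound | Upper bound |
|---|---|---|---|
| One gradient | $\sigma+\min\{\Sigma,\ \frac d\alpha+\sqrt d\,\sigma\}$ | Theorem 1 | Theorem 2 |
| $2$ to $\mathrm{poly}(T)$ gradients | $\sigma+\min\{\Sigma,\ \frac d\alpha+\sqrt d\,\sigma,\ \frac{d^{3/2}}\alpha\}$ | Theorems 1, 4 | Theorems 2, 3 |
| The whole function $f_t$ | $\sigma+\min\{\Sigma,\ \frac d\alpha\}$ | Theorem 1 | Theorems 2, 3 |

For example, take $\alpha=1$, $\sigma=d^{5/4}$ and $\Sigma=d^2$. The three rates are $d^{7/4}$, $d^{3/2}$ and $d^{5/4}$. The Lipschitz and smoothness constants are at most one throughout.

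**Technical Contributions.**

- **Noise aimed at the comparator.** An isotropic gradient can be split so that its component toward the comparator is noise and the rest is signal. This removes all useful curvature while using only a $1/d$ share of the energy as noise.
- **Chained surrogates.** We give the surrogate loss a coefficient that grows at finer scales. This separates the noise term from the logarithm.
- **A random second gradient.** A query in a random direction certifies a $1/\sqrt d$ share of the curvature, with no bias from the noise.
- **Hidden curvature.** We spread the curvature over different samples so that polynomially many queries do essentially no better than that single random one.

The surrogate loss comes from MetaGrad and UniGrad++, and we use the Bregman-divergence cancellation of Yan et al. (2024) and Zhao et al. (2025). Chaining of experts goes back to Cesa-Bianchi and Lugosi (1999); see also Gaillard and Gerchinovitz (2015). Continuous exponential weights for exp-concave losses appear in Hazan et al. (2007), and with Gaussian priors in van der Hoeven et al. (2018). Masking a direction by a radial function follows the wall functions of Bubeck et al. (2019).

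**Organization.** Section 2 gives the setup. Sections 3, 4 and 5 treat one, two and many gradients. Section 6 discusses universality, and Section 7 concludes. Proofs are in the appendices.

## 2. Problem Setup and Preliminaries

**Notations.** Norms are Euclidean, $\mathbb B$ is the unit ball, and $\|g\|_C^2=g^\top Cg$. We write $D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide only absolute constants.

### 2.1 Problem Setup

Nature may randomize, and chooses $\mathfrak D_t$ knowing the past and $x_t$. For deterministic learners this is ordinary adaptivity. We write $\mathbb E_t$ for expectation given everything before the draw of $f_t$.

A *$k$-gradient learner* makes $k$ adaptive, possibly random, queries to $\nabla f_t$ in $\mathcal X$ during round $t$, the first at $x_t$. The case $k=\infty$ means that it observes $f_t$.

**Assumption 1 (Boundedness).** The diameter of $\mathcal X$ is at most $1$. Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le1$ on $\mathcal X$.

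**Assumption 2 (Expected Smoothness and Exp-Concavity).** Each $F_t$ is convex and $1$-smooth on $\mathcal X+2\mathbb B$. For some $\alpha\in(0,1]$,
$$D_{F_t}(y,x)\ge\tfrac\alpha2\langle\nabla F_t(x),y-x\rangle^2\qquad(x,y\in\mathcal X).\tag{2.1}$$

This is the definition of exp-concavity used by Zhao et al. (2025).

**Assumption 3 (Budgets).** Let $\sigma_t^2=\sup_{x\in\mathcal X}\mathbb E_t\|\nabla f_t(x)-\nabla F_t(x)\|^2$. For some $\sigma,\Sigma\ge1$,
$$\mathbb E\sum_{t\ge1}\sigma_t^2\le\sigma^2,\qquad \mathbb E\sum_{t\ge2}\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2\le\Sigma^2.$$

Let $\mathfrak R_k$ be the minimax value of $\max_u\mathrm{Reg}_T(u)$ for $k$-gradient learners that know all parameters, on the worst domain. Put
$$\Lambda=\frac d\alpha\log\Big(1+\frac{\alpha\Sigma}d\Big).$$
Upper bounds hold for every $T\ge2$. Lower bounds use $\mathcal X=\frac12\mathbb B$ and assume
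$$T\ge K(d\sigma\Sigma)^4\tag{2.2}$$
for a sufficiently large absolute constant $K$.

### 2.2 Standard Tools

Write $g_t=\nabla f_t(x_t)=s_t+\xi_t$, where $s_t=\nabla F_t(x_t)$, and set $g_0=0$. With $\mathcal B=\mathbb E\sum_tD_{F_t}(u,x_t)$,
$$\mathrm{Reg}_T(u)=\mathbb E\sum_t\langle g_t,x_t-u\rangle-\mathcal B,\qquad \mathbb E\sum_t\|g_t-g_{t-1}\|^2\le1+10\sigma^2+5\Sigma^2+20\mathcal B.\tag{2.3}$$
The inequality is from Zhao et al. (2025, Section 6.2). It follows by inserting $s_t,\nabla F_t(u),\nabla F_{t-1}(u),s_{t-1}$ and using $\|\nabla F_t(u)-s_t\|^2\le2D_{F_t}(u,x_t)$.

We also use the following facts.

- **(F1)** On a closed convex set of diameter $\Delta$, optimistic gradient descent with step $\gamma$, loss vectors $c_t$ and hints $M_t$ has regret at most $\frac{\Delta^2}{2\gamma}+\frac\gamma2\sum_t\|c_t-M_t\|^2$ (Chiang et al., 2012; Rakhlin and Sridharan, 2013).
- **(F2)** If every $e^{-\eta h_t}$ is concave, the exponentially weighted average of $n$ experts with rate $\eta$ has regret at most $(\log n)/\eta$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3).
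- **(F3)** There is an absolute $c_0\in(0,1)$ such that $\mathbb EY_+\ge2c_0(\mathbb EY^2)^{1/2}$ for every centered log-concave real variable $Y$ (Borell, 1974).
- **(F4)** A density proportional to $e^{-V}$ on a convex body, with $V$ being $\mu$-strongly convex, has covariance at most $I/\mu$ (Brascamp and Lieb, 1976).

Both lower bounds verify exp-concavity through one lemma.

**Lemma 1.** *Let $\mathcal X=\frac12\mathbb B$. Suppose $R-\alpha\langle a,\cdot\rangle^2$ is convex and $\|\nabla R\|\le\beta\le\frac14$ on $\mathcal X$. Then $F=\langle a,\cdot\rangle+R+4\beta^2\|\cdot\|^2$ satisfies (2.1).*

Indeed, $\|\nabla F-a\|\le2\beta$ on $\mathcal X$. With $h=y-x$, this gives
$$\tfrac\alpha2\langle\nabla F(x),h\rangle^2\le\alpha\langle a,h\rangle^2+4\beta^2\|h\|^2\le D_F(y,x).$$

## 3. One Gradient Query per Round

### 3.1 Lower Bound: Noise Aimed at the Comparator

Suppose the learner sees a weak pull toward $u$ plus an isotropic vector. Nature may treat the component of that vector along $x_t-u$ as noise, and put the other $d-1$ components into $F_t$. The observation has the same law under every such split, but the curvature of $F_t$ now costs $u$ almost nothing.

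**Theorem 1.** *Under (2.2), $\mathfrak R_\infty\gtrsim\sigma+\Lambda$ and*
$$\mathfrak R_1\gtrsim\sigma+\min\{\Sigma,\sqrt d\,\sigma\}+\Lambda.$$

The terms $\sigma$ and $\Lambda$ are of classical type (compare Vovk, 2001). The middle term shows that expected exp-concavity is worthless to a one-gradient learner until $\Sigma$ exceeds $\sqrt d\,\sigma$. The proof is in Appendix A.1.

### 3.2 Upper Bound: Chained Surrogates

Consider the surrogate
$$h_{t,\eta}(y)=\langle g_t,y-x_t\rangle+\eta\langle g_t,y-x_t\rangle^2.$$
Noise inflates its quadratic term by up to $\eta\sigma^2$ in total, while learning it costs $d/\eta$ times a logarithm. Balancing these with a single $\eta$ leaves a square-root logarithm multiplying $\sqrt d\,\sigma$. However, nearby points receive nearly the same inflation, so comparisons between them can use a larger $\eta$.

Suppose
$$\Sigma\ge\max\{\sqrt d\,\sigma,\ d/\alpha\},\tag{3.1}$$
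since otherwise optimistic gradient descent is already optimal. Let $J=\lceil\log_2(1+\alpha\Sigma/d)\rceil$.

Build a tree with root $\mathcal X$ whose level-$j$ nodes are closed convex sets of diameter at most $2^{-j}$. For $j<J$, cover each node by at most $9^d$ balls of radius $2^{-j-2}$, and take the nonempty intersections as its children. Set
$$\eta_j=\min\Big\{\frac\alpha8,\ \frac{2^{j/2}\sqrt d}\sigma\Big\}\quad(j<J),\qquad\eta_J=\frac\alpha4,\qquad\gamma=\frac{2^{-J}}{40\Sigma}.$$

**Algorithm 1 (Chained Surrogates).**

1. Each leaf runs optimistic gradient descent on its own set, with losses $h_{t,\eta_J}$, hints $g_{t-1}$ and step $\gamma$.
2. Each node at level $j<J$ outputs the exponentially weighted average of its children's outputs, with losses $h_{t,\eta_j}$ and rate $\eta_j$.
3. The learner plays the output of the root.

**Theorem 2.** *For every horizon, $\mathfrak R_1\lesssim\sigma+\min\{\Sigma,\sqrt d\,\sigma\}+\Lambda$.*

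The proof is in Appendix A.2. The tree is exponentially large in $d$, so this is a statement about regret and not about running time.

## 4. Two Gradient Queries per Round

A second gradient certifies curvature through the convexity of $f_t$ itself. For any $z_t\in\mathcal X$, convexity at $z_t$ and then at $x_t$ gives $f_t(y)-f_t(x_t)\ge\hat f_t(y)$, where
$$\hat f_t(y)=\langle g_t,y-x_t\rangle+b_t(y),\qquad b_t(y)=\langle\nabla f_t(z_t)-g_t,\ y-z_t\rangle_+.\tag{4.1}$$
This lower bound holds whatever the noise. We run exponential weights on it.

**Algorithm 2 (Exponential Weights with a Random Probe).** Fix $\eta,\kappa>0$ and $y_0\in\mathcal X$. In round $t$:

1. Let $P_t$ have density proportional to $\exp\big(-\frac{\eta\kappa}2\|y-y_0\|^2-\eta\sum_{i<t}\hat f_i(y)\big)$ on $\mathcal X$. Denote its mean by $x_t$ and its covariance by $C_t$.
2. Play $x_t$ and observe $g_t$.
3. Draw a uniform unit vector $e_t$, query $z_t=x_t+c_0C_t^{1/2}e_t$, and form (4.1).

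**Lemma 2.** *We have $z_t\in\mathcal X$ and $\mathbb E_t\,\mathbb E_{y\sim P_t}b_t(y)\ge\dfrac{c_0^2\alpha}{16\sqrt d}\|s_t\|_{C_t}^2$.*

This gain pays for the signal. The Gaussian factor keeps $C_t$ small, which pays for the noise with no dependence on $d$.

**Theorem 3.** *For every $T\ge2$,*
$$\mathfrak R_2\le2\sigma+O\Big(\frac{d^{3/2}}\alpha\log T\Big),\qquad\mathfrak R_\infty\le2\sigma+\frac{8d}\alpha\log T+1.$$

Both statements are proved in Appendix B.

## 5. Many Gradient Queries per Round

One might expect further queries to close the gap between $d^{3/2}$ and $d$. Polynomially many do not.

**Theorem 4.** *Under (2.2), for every finite $k\ge1$,*
$$\mathfrak R_k\gtrsim\min\Big\{\Sigma,\ \sqrt d\,\sigma,\ \frac1\alpha\Big(\frac d{\log(kT)}\Big)^{3/2}\Big\}.$$
*This holds even if nature never looks at the learner's actions and each query also returns the function value.*

Nature must supply curvature along the signal direction $a$, at little cost in the direction $v$ of the comparator, and without revealing $v$. Let $\lambda\approx d^{-1/2}$ be the typical correlation of two random directions. Squaring the observed linear loss costs $\lambda^2$ at $v$. The next lemma lowers the cost to $\lambda^3$, which produces the exponent $3/2$.

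**Lemma 3 (Hidden Curvature).** *Let $d^{-1/2}\le\lambda\le\frac1{10}$. There are nonnegative convex functions $B^\circ$, $H_b$ and $B_{a,v}$ on $\mathbb R^d$, indexed by*
$$\|b\|\le2,\qquad\|v\|=1,\qquad\|a\|\le1,\qquad|\langle a,v\rangle|\le\lambda^2,$$
*that are $O(1)$-Lipschitz and $O(d^{5/2})$-smooth on $3\mathbb B$ and satisfy the following for all $|\rho|\le\lambda$.*

1. *The function $\frac12(H_{a+\rho v}+H_{a-\rho v})+B_{a,v}-\langle a,\cdot\rangle^2$ is convex.*
2. *The functions $H_{a\pm\rho v}$ and $B_{a,v}$ are $O(\lambda^3)$ on the segment $[0,v]$.*
3. *We have $B_{a,v}=B^\circ$ near every $x$ with $\max\{|\langle a,x\rangle|,|\langle v,x\rangle|\}\le\frac\lambda2\|x\|$.*

Most samples contain the linear loss and $H$, and reveal only the noisy direction $a\pm\rho v$. A rare sample contains $B_{a,v}$ and no linear loss. In that round the learner does not know $a$, so its queries see only $B^\circ$. The proofs are in Appendix C.

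## 6. Implications for Universal Online Learning

The new algorithms can serve as base learners in UniGrad++.Bregman. In this section only, we follow Zhao et al. (2025) in treating $\log\log T$ as a constant.

**Corollary 1.** *There is a one-gradient learner, not given $\alpha,\sigma,\Sigma$, that retains the guarantees of Theorems 4 and 6 of Zhao et al. (2025) and attains the bound of our Theorem 2. With $O(\log T)$ gradients per round, it can also attain $O(\sigma+\frac{d^{3/2}}\alpha\log T)$.*

The proof is in Appendix D. By Theorems 1 and 4, the first learner is optimal for its query budget, and the second is optimal up to logarithmic factors.

## 7. Conclusion

The exp-concave guarantee of Zhao et al. (2025) extends to expected losses only at a polynomial price, and the price depends on the feedback. One gradient is weaker than two, two are as good as polynomially many up to logarithms, and the whole function is stronger still.

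We leave two questions open. The logarithmic factors for $k\ge2$ are not determined. Also, the middle term of Theorem 1 uses nature's knowledge of $x_t$. If a one-gradient learner may randomize $x_t$ in secret, Theorem 4 still gives the first row of Table 1 for $\sigma\le d/\alpha$, but we do not know the rate for larger $\sigma$.

## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Theorem 1

**A Bounded Isotropic Law.** Let $\pi_{n,r}$ be the $C^1$ density on $\mathbb R^n$ proportional to $(1-\|\zeta\|^2/r^2)_+^2$. The variable $Y=\|\zeta\|^2/r^2$ is $\mathrm{Beta}(n/2,3)$. Each coordinate therefore has variance $r^2/(n+6)$ and location Fisher information
$$\frac{16}{nr^2}\,\mathbb E\frac Y{(1-Y)^2}=\frac{2(n+4)}{r^2}.$$

**The Instance.** For $W>0$ and $m\ge1$ given below, set
$$\nu^2=\frac{W^2}{dT},\qquad\epsilon=\frac{mW}T,\qquad r^2=(d+6)\nu^2,\qquad\beta=\epsilon+2(\epsilon+r)^2.$$
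Draw the coordinates of $u$ independently from $\pi_{1,1/(2\sqrt d)}$, so that $u\in\mathcal X$.

In round $t$, let $w_t=x_t-u$ and let $\Pi_t$ be the orthogonal projector given below. Nature draws $\zeta_t\sim\pi_{d,r}$, sets $a_t=(I-\Pi_t)(\epsilon w_t+\zeta_t)$, and takes $\mathfrak D_t$ uniform on the two functions
$$x\mapsto\langle a_t+\Pi_t(\epsilon w_t\pm\zeta_t),\ x-x_t\rangle+\alpha\langle a_t,x-x_t\rangle^2+4\beta^2\|x\|^2.$$

| Case | Range of $\Pi_t$ | $W$ | $m$ |
|---|---|---|---|
| (a) | $\mathbb R^d$ | $\sigma$ | $1$ |
| (b) | a line through $0$ containing $w_t$ | $\min\{\sqrt d\,\sigma,\Sigma/4\}$ | $1$ |
| (c) | $\{0\}$ | $\Sigma/4$ | $\max\{1,\alpha\Sigma/d\}$ |

**Admissibility.** Fix $u$. Since $W,m\le\sigma\Sigma$, condition (2.2) gives $m^2\le T$, $\epsilon+r\le\frac1{10}$ and $T\beta^2\le10^{-3}$. The samples are convex, $1$-Lipschitz on $\mathcal X$ and $1$-smooth. Lemma 1 with $a=a_t$ gives (2.1).

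The expected total noise is $T\nu^2\operatorname{rank}\Pi_t\le\sigma^2$. On $\mathcal X$, the vector $\nabla F_t(x)-8\beta^2x$ is within $\beta$ of $a_t$. The expected variation is therefore at most $6\sum_t\mathbb E\|a_t\|^2+12T\beta^2$. In case (a), $a_t=0$. In the other cases, $\mathbb E\|a_t\|^2\le\epsilon^2+d\nu^2\le2W^2/T$ and $W\le\Sigma/4$. So the variation is at most $\Sigma^2$.

**Information Analysis.** Let $y_t=(I-\Pi_t)\zeta_t\pm\Pi_t\zeta_t-\epsilon u$, with the realized sign. Then $g_t=y_t+(\epsilon+8\beta^2)x_t$. By rotation invariance, the vectors $y_t+\epsilon u$ are i.i.d. with law $\pi_{d,r}$, independently of $u$ and of the learner's seed.

In cases (a) and (c), the pair $(x_t,y_t)$ determines all of $f_t$. Thus, for a fixed seed, $x_t$ is a function of $y_1,\dots,y_{t-1}$. This holds for one-gradient learners in case (b), and for all learners in the other cases.

We apply the van Trees argument (Gill and Levit, 1995). The joint density $p$ of $(u,y_1,\dots,y_{t-1})$ is $C^1$ with compact support. Integration by parts gives $\mathbb E[(x_{t,i}-u_i)\,\partial_{u_i}\log p]=1$, while
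$$\mathbb E(\partial_{u_i}\log p)^2\le40d+\frac{2(t-1)\epsilon^2}{\nu^2}\le40d\Big(1+\frac{m^2(t-1)}T\Big).$$
Applying Cauchy–Schwarz and summing over $i$ and $t$,
$$\sum_t\mathbb E\|w_t\|^2\ge\frac T{40m^2}\log(1+m^2).$$

**Overall Regret Analysis.** The regret in round $t$ is at least $\mathbb E[\epsilon\|w_t\|^2-\alpha\langle a_t,w_t\rangle^2]-\beta^2$. In cases (a) and (b), $\langle a_t,w_t\rangle=0$. In case (c), $\alpha\nu^2\le\epsilon/4$, so
$$\alpha\,\mathbb E\langle a_t,w_t\rangle^2\le\alpha(\epsilon^2+\nu^2)\,\mathbb E\|w_t\|^2\le\tfrac\epsilon2\,\mathbb E\|w_t\|^2.$$
The regret averaged over $u$ is therefore at least $\frac W{80m}\log(1+m^2)-10^{-3}$. Since $W/m\ge\frac14$, some fixed $u$ has regret at least $\frac W{160m}\log(1+m^2)$. The three cases give constant multiples of $\sigma$, $\min\{\Sigma,\sqrt d\,\sigma\}$ and $\Lambda$. ∎

### A.2 Proof of Theorem 2

By (F1) and (2.3), optimistic gradient descent with hints $g_{t-1}$ and step $1/(10(\sigma+\Sigma))$ has regret at most $6(\sigma+\Sigma)$. This proves the theorem when (3.1) fails, because $\Lambda\ge\Sigma\log2$ for $\Sigma\le d/\alpha$. Now assume (3.1), and note that $2^{-J}\Sigma\le d/\alpha$.

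**Regret Decomposition.** Fix a root-to-leaf path of nodes containing $u$. Let $y_t^j$ be the output of its level-$j$ node, and put $y_t^{J+1}=u$. Then $\|y_t^{j+1}-y_t^j\|\le2^{-j}$. All these points are determined before $f_t$ is drawn. Hence
$$q_j:=\mathbb E\sum_t\langle g_t,y_t^j-x_t\rangle^2=A_j+N_j,$$
where $A_j$ and $N_j$ are the same sums with $s_t$ and $\xi_t$ in place of $g_t$. We have $N_j\le\sigma^2$, and factoring a difference of squares gives
$$|N_{j+1}-N_j|\le2^{1-j}\sigma^2.\tag{A.1}$$

**Meta Regret Analysis.** For $\eta\le\frac18$, the function $\varphi(z)=\eta z+\eta^2z^2$ satisfies $\varphi''\ge(\varphi')^2$ on $[-1,1]$. So $e^{-\eta h_{t,\eta}}$ is concave on $\mathcal X$. For $j<J$, (F2) gives
$$\mathbb E\sum_t\langle g_t,y_t^j-y_t^{j+1}\rangle\le\frac{3d}{\eta_j}+\eta_j(q_{j+1}-q_j).$$

**Base Regret Analysis.** At the leaf,
$$\|\nabla h_{t,\eta_J}(y_t^J)-g_{t-1}\|^2\le2\|g_t-g_{t-1}\|^2+\tfrac{\alpha^2}2\langle g_t,y_t^J-x_t\rangle^2.$$
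Using (F1), (2.3), $\gamma\le\frac1{40}$ and $1\le\sigma\le\Sigma$,
$$\begin{aligned}\mathbb E\sum_t\langle g_t,y_t^J-u\rangle-\eta_J(q_{J+1}-q_J)&\le\frac{4^{-J}}{2\gamma}+\gamma(1+11\sigma^2+5\Sigma^2+20\mathcal B)+\frac{\gamma\alpha^2}4A_J\\&\le\frac{21d}\alpha+\frac{\mathcal B}2+\frac\alpha8A_J.\end{aligned}$$

**Overall Regret Analysis.** The rates are nondecreasing and $\eta_J-\eta_{J-1}\ge\alpha/8$. Summation by parts and (2.1) give
$$\sum_{j=0}^J\eta_j(A_{j+1}-A_j)\le\frac\alpha4A_{J+1}-\frac\alpha8A_J-\eta_0A_0\le\frac{\mathcal B}2-\frac\alpha8A_J-\eta_0A_0.$$
By (A.1) and (3.1),
$$\sum_{j=0}^J\eta_j(N_{j+1}-N_j)\le2\sqrt d\,\sigma\sum_{j\ge0}2^{-j/2}+\frac{d\sigma^2}{2\Sigma}\le8\sqrt d\,\sigma.$$
Finally, $\sum_{j<J}3d/\eta_j\le11\sqrt d\,\sigma+24dJ/\alpha$. Adding all the bounds,
$$\mathbb E\sum_t\langle g_t,y_t^0-u\rangle-\mathcal B\le19\sqrt d\,\sigma+\frac{45dJ}\alpha-\eta_0A_0.\tag{A.2}$$
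So far we have not used $x_t=y_t^0$. With that choice the left side is $\mathrm{Reg}_T(u)$, and $dJ/\alpha\lesssim\Lambda$ by (3.1). ∎

## Appendix B. Omitted Proofs for Section 4

### B.1 Proof of Lemma 2

Drop the index $t$. The law $P$ is log-concave, so (F3) gives, for every vector $\delta$,
$$\mathbb E_P\langle\delta,y-x\rangle_+\ge2c_0\|\delta\|_C,\qquad\text{while}\qquad|\langle\delta,z-x\rangle|\le c_0\|\delta\|_C.$$
Thus $\mathbb E_P\langle\delta,y-z\rangle_+\ge c_0\|\delta\|_C$. In particular, no hyperplane separates $z$ from $\mathcal X$, so $z\in\mathcal X$. Since $e$ is independent of the sample, Jensen's inequality gives
$$\mathbb E_t\,\mathbb E_Pb\ge c_0\,\mathbb E_e\|\nabla F(z)-s\|_C.\tag{B.1}$$

Condition (2.1) is affine invariant, so change coordinates to make $x=0$ and $C=I$. Let $S=\|s\|$. Assumption 1 gives $S\le1$, and we may assume $S>0$.

Put $\theta=s/S$ and $p=\langle z,\theta\rangle$. The reflection $z'=z-2p\theta$ has the same law as $z$. Let $a=\langle\nabla F(z),\theta\rangle$ and $a'=\langle\nabla F(z'),\theta\rangle$. Adding (2.1) for the pairs $(z,z')$ and $(z',z)$ gives
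$$|a-a'|\ge\alpha|p|(a^2+a'^2).$$
If $a\ge S/2$, the right side is at least $\alpha|p|S^2/4$. Otherwise $|a-S|\ge S/2\ge\alpha|p|S^2/4$. In both cases,
$$\|\nabla F(z)-s\|+\|\nabla F(z')-s\|\ge|a-S|+|a'-S|\ge\alpha|p|S^2/4.$$
A coordinate of a uniform unit vector has mean absolute value at least $1/(2\sqrt d)$. Hence $\mathbb E_e\|\nabla F(z)-s\|\ge c_0\alpha S^2/(16\sqrt d)$, and (B.1) completes the proof. ∎

### B.2 Proof of Theorem 3

With two gradients, put $\eta^\star=c_0^2\alpha/(64\sqrt d)$. With full information, replace $b_t$ by $D_{f_t}(\cdot,x_t)$ and put $\eta^\star=\alpha/8$. In both cases $\hat f_t$ is convex and $1$-Lipschitz, and $0\le b_t\le2$. By Lemma 2 or (2.1), respectively,
$$\mathbb E_t\,\mathbb E_{P_t}b_t\ge4\eta^\star\|s_t\|_{C_t}^2.\tag{B.2}$$

Let $\eta\le\eta^\star$, and let $Z_t$ be the normalizing constant of $P_t$. We have $e^{-z}\le1-z+z^2$ for $z\ge-1$, and $\mathbb E_{P_t}\hat f_t=\mathbb E_{P_t}b_t$. Therefore
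$$\frac1\eta\log\frac{Z_{t+1}}{Z_t}\le-\mathbb E_{P_t}b_t+2\eta\,\mathbb E_{P_t}b_t^2+2\eta\|g_t\|_{C_t}^2\le-\frac12\mathbb E_{P_t}b_t+2\eta\|g_t\|_{C_t}^2.$$
By (F4), $C_t\preceq I/(\eta\kappa)$, so $\mathbb E_t\|g_t\|_{C_t}^2\le\|s_t\|_{C_t}^2+\sigma_t^2/(\eta\kappa)$. Together with (B.2), this gives
$$\frac1\eta\,\mathbb E\log\frac{Z_{T+1}}{Z_1}\le\frac{2\sigma^2}\kappa.$$
Restricting the integral $Z_{T+1}$ to $(1-\frac1T)u+\frac1T\mathcal X$ gives
$$\frac1\eta\log\frac{Z_{T+1}}{Z_1}\ge-\sum_t\hat f_t(u)-\frac\kappa2-1-\frac d\eta\log T.$$
Since $f_t(x_t)-f_t(u)\le-\hat f_t(u)$,
$$\mathrm{Reg}_T(u)\le\frac\kappa2+\frac{2\sigma^2}\kappa+\frac d\eta\log T+1.\tag{B.3}$$
Take $\kappa=2\sigma$ and $\eta=\eta^\star$. ∎

## Appendix C. Omitted Proofs for Section 5

### C.1 Proof of Lemma 3

Write $p=\langle a,x\rangle$, $\tau=\langle v,x\rangle$ and $r=\|x-\tau v\|$. We build nonsmooth functions first and smooth them at the end.

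**A Flattened Squared Norm.** Let
$$Q(x)=\|x\|^2-(1-2\lambda^2)\big(|\tau|-\lambda r-\lambda^2\big)_+^2.$$
Then $Q\ge0$, and $Q\le4\lambda^2$ on $[0,v]$.

View $Q-\frac14(r^2+\lambda^2\tau^2)$ as a function of $(r,\tau)$ with $r\ge0$. It is $C^1$, piecewise quadratic and nondecreasing in $r$. Where the positive part vanishes, its Hessian is positive definite. Elsewhere, half its Hessian has diagonal entries at least $\frac34-\lambda^2$ and $\frac74\lambda^2$, and off-diagonal entries of size at most $\lambda$. So it is positive semidefinite there too.

The function is thus convex in $(r,\tau)$, and hence in $x$. Since $|p|\le r+\lambda^2|\tau|$, the quadratic form $2(r^2+\lambda^2\tau^2)-p^2$ is nonnegative. It follows that $8Q-p^2$ is convex.

**The Three Pieces.** Define the nonnegative convex functions
$$\begin{aligned}B_1&=8(Q-4\lambda^2)_+,\\B_2&=\max\{p^2+\lambda^3|\tau|,\ \lambda^2(Q+\lambda^2)\},\\H_b(x)&=\langle b,x\rangle^2-\big(|\langle b,x\rangle|-8\lambda^2\big)_+^2,\end{aligned}$$
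and set $B_{a,v}=B_1+B_2$.

**Property 1.** Convexity is local. It suffices to find, near each point, one summand that remains convex after subtracting $p^2$.

- If $Q>4\lambda^2$, use $B_1$.
- If $Q\le4\lambda^2$ and $p^2+\lambda^3|\tau|>5\lambda^4$, use $B_2$, whose first branch is strictly active.
- Otherwise $|p|\le\sqrt5\lambda^2$ and $|\tau|\le5\lambda$, so $|p\pm\rho\tau|<8\lambda^2$. Nearby, $\frac12(H_{a+\rho v}+H_{a-\rho v})=p^2+\rho^2\tau^2$.

**Property 2.** On $[0,v]$ we have $|p|\le\lambda^2$. Hence $B_1=0$, $B_2\le2\lambda^3$, and $H_{a\pm\rho v}\le16\lambda^2|p\pm\rho\tau|\le20\lambda^3$.

**Property 3.** Suppose
$$|p|,|\tau|\le\tfrac\lambda2(\|x\|+\lambda).\tag{C.1}$$
Using $\|x\|\le r+|\tau|$, we get $|\tau|\le\lambda r+\lambda^2$, so $Q=\|x\|^2$. Also, each of $p^2$ and $\lambda^3|\tau|$ is at most $\frac{\lambda^2}2(\|x\|^2+\lambda^2)$. Therefore $B_{a,v}(x)$ equals
$$B^\circ(x):=8(\|x\|^2-4\lambda^2)_++\lambda^2(\|x\|^2+\lambda^2).$$
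Condition (C.1) holds throughout the ball of radius $2\lambda^3$ around any point described in Property 3.

**Smoothing.** All these functions are $O(1)$-Lipschitz on $4\mathbb B$. Replace each by its average over balls of radius $\lambda^3$. This preserves nonnegativity, convexity and Properties 1 and 3. It changes values on $3\mathbb B$ by $O(\lambda^3)$, so Property 2 persists. The average of $\phi$ has gradient $d\lambda^{-3}\,\mathbb E[\phi(x+\lambda^3e)e]$, with $e$ a uniform unit vector. Its smoothness constant is therefore $O(d\lambda^{-3})=O(d^{5/2})$. ∎

### C.2 Proof of Theorem 4

Let $\lambda^2=40\log(kT)/d$. If $\lambda>\frac1{10}$, the claimed bound is $O(\min\{\Sigma,1/\alpha\})=O(\Lambda)$, and Theorem 1 applies. Otherwise $d\ge100$, and we set
$$W=c\min\Big\{\Sigma,\ \sqrt d\,\sigma,\ \frac1{\alpha\lambda^3}\Big\},\qquad\theta=\frac1{\sqrt T},\qquad\gamma=\theta W.$$
Here $c$ is a small absolute constant, and $K$ in (2.2) is chosen afterwards. Note that $W\ge c$, $\theta\le\lambda^2$ and $\gamma\le K^{-1/2}d^{-2}$.

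**The Instance.** Draw $u,\zeta_1,\dots,\zeta_T$ independently from $N(0,I/(16d))$, and let $y_t=\zeta_t-\theta u$. Put
$$m_t=\mathbb E[u\mid y_1,\dots,y_{t-1}],\qquad w_t=u-m_t,\qquad v_t=w_t/\|w_t\|.$$
The vector $w_t$ is a centered isotropic Gaussian, independent of $y_1,\dots,y_{t-1}$, with
$$\mathbb E\|w_t\|^2=\frac1{16(1+(t-1)/T)}\ge\frac1{32}.$$
Define
$$b_t=y_t+\theta m_t=\zeta_t-\theta w_t,\qquad\rho_t=\langle\zeta_t,v_t\rangle,\qquad a_t=b_t-\rho_tv_t.$$
Given $u$, the past, $a_t$ and $|\rho_t|$, the sign of $\rho_t$ is a fair coin.

Call round $t$ *regular* if $\|u\|,\|m_t\|,\|\zeta_t\|\le\frac12$ and $|\rho_t|\le\lambda$. This does not depend on the sign of $\rho_t$. In a regular round $\|w_t\|\le1$, $\|a_t\|\le1$ and $|\langle a_t,v_t\rangle|\le\theta$, so Lemma 3 applies.

Let $\chi_t$ be independent bits with $\Pr(\chi_t=0)=1/d$. In a regular round, with $x'=x-m_t$, let
$$f_t(x)=4\beta^2\|x\|^2+\begin{cases}\gamma\langle b_t,x'\rangle+2\alpha\gamma^2H_{b_t}(x'),&\chi_t=1,\\2\alpha\gamma^2d\,B_{a_t,v_t}(x'),&\chi_t=0.\end{cases}$$
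The distribution $\mathfrak D_t$ is the law of this function over $\chi_t$ and the sign of $\rho_t$. In other rounds, $f_t(x)=4\beta^2\|x\|^2$. The number $\beta$ is a sufficiently large absolute multiple of $\gamma^2$.

**Admissibility.** Fix $u$. The samples are convex, $O(\gamma+d\gamma^2)$-Lipschitz on $\mathcal X$, and $O(d^{7/2}\gamma^2)$-smooth on $\mathcal X+2\mathbb B$. Both constants are at most $1$ for large $K$.

In a regular round, $F_t=(1-\frac1d)\gamma\langle a_t,x'\rangle+R_t+4\beta^2\|x\|^2$, where
$$R_t=2\alpha\gamma^2\Big[\tfrac12\big(1-\tfrac1d\big)\big(H_{a_t+\rho_tv_t}+H_{a_t-\rho_tv_t}\big)+B_{a_t,v_t}\Big](x').$$
Property 1 shows that $R_t-\alpha\gamma^2\langle a_t,\cdot\rangle^2$ is convex, and $\|\nabla R_t\|\le\beta$ on $\mathcal X$. Lemma 1 now gives (2.1). It also covers the other rounds, with $a=0$ and $R=0$.

We always have $\|\nabla F_t(x)-8\beta^2x\|\le2\gamma$, so the variation is at most $16W^2\le\Sigma^2$.

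For the noise, in a regular round compare $\nabla f_t(x)$ with $\gamma a_t+8\beta^2x$. The difference is $\gamma\rho_tv_t+O(\gamma^2)$ if $\chi_t=1$, and $O(\gamma)$ if $\chi_t=0$. Hence
$$\sigma_t^2\le2\gamma^2\rho_t^2+O(\gamma^2/d).$$
Since $\mathbb E[\rho_t^2\mid u]=1/(16d)$, the expected total noise is $O(W^2/d)$. This is at most $\sigma^2$ for small $c$.

**Information Analysis.** Run the learner with the same seed in an *ideal* interaction, where regularity is ignored and $B_{a_t,v_t}$ is replaced by $B^\circ$. (The formula for $H_b$ makes sense for every $b$. Extend the learner arbitrarily to impossible transcripts.) Let $x_t^\circ$ be its decisions.

Given the seed and the bits, the ideal transcript before round $t$ depends only on $y_1,\dots,y_{t-1}$. If $\chi_t=0$, so do all the queries of round $t$. These queries and $m_t$ are then independent of $(w_t,\zeta_t)$.

Both $v_t$ and $a_t$ have rotation-invariant laws. For a uniform unit vector $e$ and a fixed $x'$,
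$$\Pr\big(|\langle e,x'\rangle|>\tfrac\lambda2\|x'\|\big)\le2e^{-d\lambda^2/8}.$$
A round fails to be regular with probability at most $3e^{-d/2}+2e^{-8d\lambda^2}$.

Let $\mathcal G$ be the event that all rounds are regular and that, whenever $\chi_t=0$, every ideal query $x$ has $x-m_t$ satisfying the condition of Property 3. A union bound gives
$$\Pr(\mathcal G^c)\le9kTe^{-d\lambda^2/8}\le T^{-3}.$$
On $\mathcal G$, induction over the queries shows that the real and ideal transcripts coincide, including function values.

**Overall Regret Analysis.** Use the comparator $u$ when $u\in\mathcal X$, and $0$ otherwise. On $\mathcal G$, we have $u-m_t\in[0,v_t]$. By nonnegativity and Property 2, the realized regret on $\mathcal G$ is at least
$$X=\gamma\sum_t\chi_t\langle b_t,x_t^\circ-u\rangle-K_1\alpha\gamma^2\lambda^3\sum_t\big(\chi_t+d(1-\chi_t)\big)-T\beta^2,$$
where $K_1$ is an absolute constant from Lemma 3.

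The vector $b_t$ is centered and independent of $x_t^\circ-m_t$. Therefore
$$\mathbb E\langle b_t,x_t^\circ-u\rangle=-\mathbb E\langle b_t,w_t\rangle=\theta\,\mathbb E\|w_t\|^2\ge\theta/32.$$
Since $\chi_t$ is independent of $(b_t,x_t^\circ,u)$,
$$\mathbb EX\ge\frac W{64}-2K_1\alpha\lambda^3W^2-O\Big(\frac{W^4}T\Big)\ge\frac W{80}$$
for small $c$ and large $K$.

The realized regret is always at least $-T$, and $\mathbb EX^2=O(T^2)$. By Cauchy–Schwarz, the event $\mathcal G^c$ costs at most $O(T\cdot T^{-3/2})$. So the expected regret is at least $W/100$ for large $K$, and some fixed $u$ attains this value.

Nature never uses the learner's actions in this instance. It remains to check the same for $\lambda>\frac1{10}$, where $\Omega(\min\{\Sigma,1/\alpha\})$ is all that is needed. Let $\gamma=\min\{\Sigma,1/\alpha\}/(10\sqrt T)$. Let nature draw independent signs $\varepsilon_t$ and use the noiseless losses $\gamma\varepsilon_tx_1+\alpha\gamma^2x_1^2$, where $x_1$ here denotes the first coordinate. These satisfy Assumptions 1–3. The learner's expected loss is nonnegative. By Khintchine's inequality, the best comparator has expected loss at most $-\frac\gamma2\sqrt{T/2}+\frac14\alpha\gamma^2T\le-\frac14\gamma\sqrt T$. Fixing the signs completes the proof. ∎

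## Appendix D. Omitted Proof for Section 6

UniGrad++.Bregman aggregates its base learners with Optimistic-Adapt-ML-Prod. Suppose there are polylogarithmically many of them. Theorem 3.4 of Wei et al. (2016) then gives, for every base learner $y_t$ with zero optimism,
$$\sum_t\langle g_t,x_t-y_t\rangle\le\Gamma\Big(1+\sum_t\langle g_t,x_t-y_t\rangle^2\Big)^{1/2},\qquad\Gamma=O(\log\log T).$$
Let $A=\mathbb E\sum_t\langle s_t,x_t-y_t\rangle^2$. By Jensen's inequality, for every $\eta>0$,
$$\mathbb E\sum_t\langle g_t,x_t-y_t\rangle\le\eta A+\frac{\Gamma^2}{4\eta}+2\Gamma\sigma.\tag{D.1}$$
Each guarantee of Zhao et al. combines the meta bound with the regret of a single base learner. It therefore survives the addition of polylogarithmically many others.

**One Gradient.** By Assumption 1, we may assume $\sigma,\Sigma\le2\sqrt T$. Add a copy of Algorithm 1 for each triple $(\alpha,\sigma,\Sigma)$ of powers of two with $\alpha\le1\le\sigma$ and $\Sigma\le4\sqrt T$ that satisfies (3.1). There are $O(\log^3T)$ such triples. Each copy forms its surrogates from the final decision $x_t$ and the single gradient $g_t$.

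Round the true $\alpha$ down and the true $\sigma,\Sigma$ up. If the rounded triple violates (3.1), the existing convex guarantee $O(\sigma+\Sigma)$ suffices. Otherwise add (A.2) to (D.1) with $\eta=\eta_0$, and use $1/\eta_0\le8/\alpha+\sigma$.

**Several Gradients.** Also add a copy of Algorithm 2 for each power of two $\kappa\in[1,2T]$, with $\eta=d\log T/\kappa$. Each copy makes its own two queries.

Let $\kappa^\star=\max\{\sigma,d\log T/\eta^\star\}$. If $\kappa^\star>T$, the claim is trivial. Otherwise, by (B.3), the copy with $\kappa\in[\kappa^\star,2\kappa^\star)$ has regret $O(\kappa^\star)$. By (2.1) and (D.1) with $\eta=\alpha/2$, the ensemble's expected loss exceeds that copy's by at most $\Gamma^2/(2\alpha)+2\Gamma\sigma$. ∎
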